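# Conservative versus optimal gains in distributed state estimation with weak measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two filters for linear time-varying systems over a fixed strongly connected network. The networked Kalman filter (NKF) computes "optimal" gains from exact covariances, which requires global information. Its "sub-optimal" substitute, the consistent distributed Kalman filter (CDKF), uses covariance intersection (CI), here with constant weights. Each measurement is assumed to carry at most a small fraction $\varepsilon$ of the information held by the centralized filter. Firstly, when the NKF fuses with the scalar weights or the CI weights of the CDKF, the expected ranking is shown to be reversed to leading order. If the bound reported by the CDKF in some direction is $r$ times the error variance of the NKF, then the actual error variance of the CDKF is at most $1-(r-1)^2+O(\sqrt\varepsilon)$ times that of the NKF. The parabola is sharp, and the constant in the remainder depends only on the network weights. Secondly, for sensors with comparable full-rank information, the NKF with optimal fusion weights is bounded on every such network. Up to a factor $1+O(\varepsilon)$, it makes $N$ identical sensors worth at most $2-1/N$ sensors. Finally, an example is given in which, as $\varepsilon\to0$, the CDKF attains the centralized error while the NKF is more than $N/2$ times worse.

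## I. Introduction

Sensors that repeatedly fuse their estimates acquire correlated errors. He, Xue and Fang [1] describe two responses. The NKF propagates all cross-covariances and gives each sensor the Kalman gain for its true prediction covariance. Because this needs the models of all sensors, they replace it by the CDKF, which computes the gain from an upper bound obtained by CI [2]. They regard the NKF as the benchmark and report that the CDKF comes close to it in a simulation. We ask how much accuracy is lost by giving up the exact covariances. In the regime studied here, the answer is that accuracy is gained.

CI-based filters go back at least to [3], [4], and their boundedness and convergence are studied in [1], [4]–[6]. These results do not rank the two filters. When fixed local estimates are fused without feedback, the actual CI covariance lies between the optimal covariance and the CI bound [7]. That comparison does not apply to a recursion, in which the covariance carried at one moment determines the gain at the next.

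It is known that local optimization can be harmful. Tian and Bar-Shalom [8] observed that locally optimal gains are globally sub-optimal in track-to-track fusion, and that feedback can reduce accuracy. Dasaratha, Golub and Hak [9] showed that, in certain networks, agents with identical signals track a scalar state poorly, and that signal diversity can remedy this. The closest result to ours is due to Dasaratha and He [10]. For a constant binary state and symmetric generations networks, they prove that fewer than two signals per generation are aggregated in the long run. Their formula gives $2-1/N$ in the complete case, and they find similar long-run behavior numerically in random networks. A bound on learning speed for all strongly connected networks, in a different model with finitely many actions, is given in [11]. We know of no earlier theorem ranking the actual errors of the CDKF and the NKF.

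Our contributions are the following.

1. Under weak measurements and constant weights, the CDKF bound, the actual CDKF covariance and the NKF covariance (with scalar or CI fusion weights) are determined up to small relative errors. The errors are uniform in time and in the state dimension. Neither observability nor nonsingularity of the system matrix is needed.
2. In the same setting, the CDKF is at least as accurate as the NKF to leading order, at every sensor and in every direction. The larger the apparent advantage of the NKF over the CDKF bound, the larger its guaranteed actual loss. The trade-off is sharp.
3. With optimal fusion weights and weak, comparable, full-rank measurements, the NKF obeys a Riccati lower bound that is attained to leading order on complete graphs. This carries the two-signal barrier of [10] to vector time-varying systems and to all strongly connected graphs with self-loops, without symmetry.

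Section II fixes notation, and Section III states the model and the filters. Section IV contains the analysis, Section V gives closed-form examples, and Section VI concludes.

## II. Preliminaries and Notations

The network has $N\ge2$ nodes and a row stochastic weight matrix $\mathcal A=[a_{i,j}]$ with positive diagonal. Node $i$ receives from $\mathcal N_i=\{j:a_{i,j}>0\}$. If the graph is strongly connected, there is a unique positive probability vector $\pi$ with $\pi^T\mathcal A=\pi^T$. Put
$$\pi_*=\min_j\pi_j,\qquad \gamma_j=\pi_j(2-\pi_j),\qquad \gamma_*=\pi_*(2-\pi_*).$$
For $f=(f_1,\dots,f_N)$ with entries in a real Hilbert space, write $f_\pi=\sum_j\pi_jf_j$ and define the *spread*
$$\langle f\rangle=\Big(\sum_j\pi_j\|f_j-f_\pi\|^2\Big)^{1/2}.$$
It is a seminorm, with $\sqrt{\pi_*}\,\|f_j-f_\pi\|\le\langle f\rangle\le\max_l\|f_l\|$.

**Lemma 1.** *If the graph is strongly connected, there is $\sigma\in(0,1)$, depending only on $\mathcal A$, such that $\langle\mathcal Af\rangle\le\sigma\langle f\rangle$.*

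*Proof.* We have $\langle f\rangle^2-\langle\mathcal Af\rangle^2=\frac12\sum_{i,j,l}\pi_ia_{i,j}a_{i,l}\|f_j-f_l\|^2$. The terms with $l=i$ control the difference along every edge, and hence a positive multiple of $\langle f\rangle^2$. ∎

We fix $\rho=(1+\sigma)/2$. For $M\ge0$, let $|c|_M=(c^TMc)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, or the $L^2$ norm of a scalar random variable. The letter $C$ denotes positive constants that may change between lines and, unless stated otherwise, depend only on $\mathcal A$. For symmetric $D$, the notation $D=O(M)$ means $-CM\le D\le CM$. In that case $D=M^{1/2}D'M^{1/2}$ with $\|D'\|\le C$.

Finally, $F(B,S)=(B^{-1}+S)^{-1}$ for $B>0$ and $S\ge0$. This map increases with $B$ and decreases with $S$.

## III. Problem Formulation and Distributed Filtering Algorithms

Consider
$$x_{k}=A_{k-1}x_{k-1}+\omega_{k-1},\qquad y_{k,j}=H_{k,j}x_k+v_{k,j},\qquad k\ge1,\quad x_k\in\mathbb R^n .$$

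**Assumption 1.** The vectors $x_0,\omega_k,v_{k,j}$ are independent, zero-mean and Gaussian, with covariances $P_0>0$, $Q_k\ge0$ and $R_{k,j}>0$. Also $A_kA_k^T+Q_k>0$.

**Assumption 2.** The graph is fixed and strongly connected.

We rescale the measurements so that $R_{k,j}=I$, and put $S_{k,j}=H_{k,j}^TH_{k,j}$. A bar on a covariance sequence denotes prediction: $\bar Y_k=A_{k-1}Y_{k-1}A_{k-1}^T+Q_{k-1}$. For a sequence $S=(S_k)$, define
$$X_0[S]=P_0,\qquad X_k[S]=F(\bar X_k[S],S_k).$$
For a nonnegative vector $\theta$, let $S_k^\theta=\sum_j\theta_jS_{k,j}$ and $X_k^\theta=X_k[S^\theta]$. The choice $\theta=(1,\dots,1)$ gives the covariance $X_k>0$ of the centralized Kalman filter.

**Assumption 3 (weak measurements).** $S_{k,j}\le\varepsilon\bar X_k^{-1}$ for all $k,j$.

The next assumption is used only for optimal fusion weights.

**Assumption 4 (comparable sensors).** $S_{k,j}\ge(\varepsilon/\kappa)\bar X_k^{-1}$ for all $k,j$, where $\kappa\ge1$.

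**Remark 1.** Assumption 3 describes fast sampling. If $\|S_{k,j}\|$ is at most proportional to the sampling period and $\bar X_k$ stays bounded, then $\varepsilon$ can be taken proportional to that period. Sensors may be locally unobservable or blind. The assumption implies $X_k\le\bar X_k\le(1+N\varepsilon)X_k$.

Both filters of [1] have the form
$$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i},\quad \phi_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-H_{k,i}\bar x_{k,i}),\quad \hat x_{k,i}=\sum_{j\in\mathcal N_i}W_{k,i,j}\phi_{k,j},$$
with $\sum_jW_{k,i,j}=I$ and $\hat x_{0,i}=0$. The errors of these three estimates are denoted by $\bar e_{k,i}$, $\tilde e_{k,i}$ and $e_{k,i}$. The parameters are as follows.

| | NKF [1, Table I] | CDKF [1, Table II], constant weights |
|---|---|---|
| Matrix carried | $\Lambda_{k,i}=\operatorname{Cov}e_{k,i}$ | $P_{k,i}=\big(\sum_ja_{i,j}\tilde P_{k,j}^{-1}\big)^{-1}$, $P_{0,i}=P_0$ |
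| Update | $\tilde\Lambda_{k,i}=F(\bar\Lambda_{k,i},S_{k,i})$ | $\tilde P_{k,i}=F(\bar P_{k,i},S_{k,i})$ |
| Gain | $\tilde\Lambda_{k,i}H_{k,i}^T$ | $\tilde P_{k,i}H_{k,i}^T$ |
| Fusion weights | see below | $a_{i,j}P_{k,i}\tilde P_{k,j}^{-1}$ |
| Actual covariance | $\Lambda_{k,i}$ | $\Sigma_{k,i}$ |

The gain of the NKF minimizes the covariance of $\tilde e_{k,i}$, and following [1] we call it optimal. Its fusion weights are left free in [1, Table I]. We consider three choices:

- **(W1)** the scalar weights $a_{i,j}I$;
- **(W2)** the CI weights of the CDKF, so that the two filters differ only in their gains;
- **(W3)** the optimal weights, which minimize $\operatorname{tr}\Lambda_{k,i}$ at each moment.

## IV. Performance Analysis

### A. Reference Filters and Joint Consistency

The *inflated model* is the system in which $v_{k,j}$ has covariance $I/\pi_j$. Let $\hat x_k^\pi$ be its centralized Kalman estimate. This estimate has error covariance $X_k^\pi$ in the inflated model. Let $\Sigma_k^\pi$ be its error covariance in the true model. The variance of a linear function of $x_0$ and the noises is never larger in the true model than in the inflated one.

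**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $S_k\le\tau S_k'$ for all $k$, with $\tau\ge1$, then $X_k[S']\le\tau X_k[S]$. In particular, $X_k\le X_k^\gamma\le X_k^\pi\le X_k/\pi_*$.*

*(ii) For $c\ne0$, the ratio $r_0=c^TX_k^\pi c/c^TX_k^\gamma c$ lies in $[1,2-\pi_*]$, and*
$$\gamma_*\le\frac{c^T\Sigma_k^\pi c}{c^TX_k^\gamma c}\le1-(r_0-1)^2 .$$

*Proof.* Write $x_l=L_l\xi$ for $l\le k$, with $\xi$ standard Gaussian, and put $G[S]=\sum_{l=1}^kL_l^TS_lL_l$. The least squares form of the Kalman filter gives $X_k[S]=L_k(I+G[S])^{-1}L_k^T$, which proves (i).

Let $\Omega=I+G[S^\pi]$ and $B=G[S^{\pi-\pi^2}]$, where $\pi^2=(\pi_j^2)_j$. The error of $\hat x_k^\pi$ is $L_k\Omega^{-1}(-\xi+\sum_{l,j}\pi_jL_l^TH_{l,j}^Tv_{l,j})$. Hence
$$X_k^\pi=L_k\Omega^{-1}L_k^T,\quad X_k^\gamma=L_k(\Omega+B)^{-1}L_k^T,\quad \Sigma_k^\pi=L_k\Omega^{-1}(\Omega-B)\Omega^{-1}L_k^T.$$
Since $0\le B\le(1-\pi_*)\Omega$, diagonalizing $\Omega^{-1/2}B\Omega^{-1/2}$ produces a random variable $t\in[0,1-\pi_*]$ with
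$$\frac1{r_0}=E\frac1{1+t},\qquad \frac{c^T\Sigma_k^\pi c}{c^TX_k^\pi c}=1-Et. \tag{1}$$
This gives the range of $r_0$. Jensen's inequality gives $Et\ge r_0-1$, and hence the upper bound $r_0(2-r_0)$. The lower bound follows from $1-t\ge\gamma_*/(1+t)$. ∎

The next lemma is a network version of the consistency property in [1, Theorem 2].

**Lemma 3.** *Under Assumptions 1 and 2, run the CDKF, with its matrices unchanged, on the inflated model. Then for all vectors $c_1,\dots,c_N$,*
$$\Big\|\sum_j\pi_jc_j^Te_{k,j}\Big\|^2\le\sum_j\pi_j|c_j|_{P_{k,j}}^2 .$$
*The same holds for the pairs $(\bar e,\bar P)$ and $(\tilde e,\tilde P)$.*

*Proof.* We use induction and omit $k$. The initial step and the prediction step follow from the convexity of $|\cdot|_{P_0}^2$ and $|\cdot|_Q^2$.

At the update, the independent measurement noises contribute $\sum_j\pi_j^2\|K_j^Tc_j\|^2/\pi_j$. The claim then follows from $\tilde P_j=(I-K_jH_j)\bar P_j(I-K_jH_j)^T+K_jK_j^T$.

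At the fusion, $\sum_i\pi_ic_i^Te_i=\sum_j\pi_jf_j^T\tilde e_j$, where
$$f_j=\sum_i\frac{\pi_ia_{i,j}}{\pi_j}\tilde P_j^{-1}P_ic_i.$$
The scalar coefficients in $f_j$ sum to one, so convexity gives
$$\sum_j\pi_j|f_j|_{\tilde P_j}^2\le\sum_{i,j}\pi_ia_{i,j}c_i^TP_i\tilde P_j^{-1}P_ic_i=\sum_i\pi_i|c_i|_{P_i}^2.\qquad∎$$

### B. Error Evaluation under Weak Measurements

**Theorem 1.** *Let Assumptions 1–3 hold, and let the NKF use (W1) or (W2). There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and all $k,i$,*
$$P_{k,i}=X_k^\pi+O(\varepsilon X_k),\qquad \Lambda_{k,i}=X_k^\gamma+O(\varepsilon X_k), \tag{2}$$
$$\Sigma_{k,i}=\Sigma_k^\pi+O(\sqrt\varepsilon\,X_k). \tag{3}$$
*The threshold $\varepsilon_0$ and the implied constants depend only on $\mathcal A$.*

No stability is assumed, so we cannot rely on approximation errors being forgotten. We measure them instead against the recent covariance reductions. Define
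$$U_{k,j}=\bar P_{k,j}-\tilde P_{k,j},\quad V_{k,j}=\bar\Lambda_{k,j}-\tilde\Lambda_{k,j},\quad U_k=\sum_jU_{k,j},\quad V_k=\sum_jV_{k,j},$$
$$M_0=0,\qquad M_k=\rho A_{k-1}M_{k-1}A_{k-1}^T+U_k+V_k .$$
By monotonicity for the CDKF, and by optimality of the centralized filter for the NKF, the matrices $P,\tilde P,\Lambda,\tilde\Lambda$ at moment $k$ are all at least $X_k$. The proof is an induction on $T$ in the hypothesis
$$\bar P_{k,j},\ \bar\Lambda_{k,j}\le(2/\pi_*)\bar X_k\qquad\text{for all } j \text{ and } 1\le k\le T. \tag{4}$$

**Lemma 4.** *In the setting of Theorem 1, assume (4) and let $\varepsilon$ be small. Then, for $1\le k\le T$ and with constants independent of $T$,*
$$M_k\le C\varepsilon X_k,\qquad \|H_{k,j}M_k^{1/2}\|\le C\varepsilon . \tag{5}$$
*Let $Z_k^P=\sum_j\pi_jP_{k,j}$, and let $Z_k^\Lambda$ be the covariance of the mean error $e_{k,\pi}$ of the NKF. Then*
$$P_{k,j}=Z_k^P+O(M_k),\qquad Z_k^P=\bar Z_k^P-\sum_j\pi_jU_{k,j}+O(\varepsilon M_k), \tag{6}$$
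$$\Lambda_{k,j}=Z_k^\Lambda+O(M_k),\qquad Z_k^\Lambda=\bar Z_k^\Lambda-\sum_j\gamma_jV_{k,j}+O(\varepsilon M_k). \tag{7}$$
*Moreover, $\operatorname{Cov}(e_{k,j}-e_{k,\pi})\le CM_k$ for both filters.*

*Proof.* See Appendix A.

*Proof of Theorem 1.* **Step 1: proof of (2).** Hypothesis (4) holds for $T=1$. We show that it implies (2) for $k\le T$, with constants independent of $T$. By Lemma 2(i), this gives (4) for $T+1$ when $\varepsilon$ is small.

We use a corrector, in the spirit of perturbed Lyapunov functions [12]. Fix $s\in\{1,-1\}$ and constants $\mu_1,\mu_2,\mu_3\ge1$ to be chosen. Take $\varepsilon$ so small that $\mu_1\varepsilon$, $\mu_2^2\varepsilon$ and $2\mu_3\varepsilon$ are below one. Until the $\mu$'s are chosen, all constants are independent of them. Put
$$q=1+s\mu_2\varepsilon,\qquad \tau=1-s\mu_3\varepsilon,$$
$$Y_k=Z_k^\Lambda+s\varepsilon(\mu_1M_k+\mu_2Z_k^P),\qquad \hat Y_k=A_{k-1}Y_{k-1}A_{k-1}^T+qQ_{k-1}.$$
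Omitting $k$, we obtain from (6) and (7), for every $j$,
$$\hat Y=\bar Z^\Lambda+s\mu_2\varepsilon\bar Z^P+\frac{s\mu_1\varepsilon}\rho(M-U-V)=\bar\Lambda_j+s\mu_2\varepsilon\bar P_j+O(M). \tag{8}$$
In particular, $0<\hat Y\le C\bar X$.

If $B>0$ and $S\le C\varepsilon B^{-1}$, the matrix inversion lemma gives
$$c^T\big(B-F(B,S)\big)c=(1+O(\varepsilon))\,c^TBSBc. \tag{9}$$
By (5) and (8), the vector $H_j\hat Yc$ differs from $H_j\bar\Lambda_jc+s\mu_2\varepsilon H_j\bar P_jc$ by at most $C\varepsilon|c|_M$ in norm. Squaring, and applying (9) to $\bar\Lambda_j$ and $\bar P_j$, yields
$$c^T\hat YS_j\hat Yc=|c|_{V_j}^2+O\big(\mu_2\varepsilon|c|_U|c|_V+\varepsilon|c|_M^2\big).$$
Now apply (9) to $(\hat Y,\tau S^\gamma)$, and compute $Y-\hat Y$ from (6)–(8). The terms $\sum_j\gamma_jV_j$ cancel up to the factor $\tau-1$, and we get
$$\begin{aligned}\frac s\varepsilon\,c^T\big(F(\hat Y,\tau S^\gamma)-Y\big)c\ \ge\ &\big(\mu_1(\rho^{-1}-1)-C\big)|c|_M^2+(\pi_*\mu_2-\mu_1/\rho)|c|_U^2\\&+(\pi_*\mu_3-\mu_1/\rho)|c|_V^2-C\mu_2|c|_U|c|_V .\end{aligned}$$
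Choose $\mu_1$, then $\mu_2$, then $\mu_3$ large enough to make the right side nonnegative for all $c$.

Thus $Y_k\le F(\hat Y_k,\tau S_k^\gamma)$ for $s=1$, and the reverse inequality holds for $s=-1$. We have $Y_0=qP_0$, and the recursion with equality has the solution $qX_k^{q\tau\gamma}$. By monotonicity, this solution bounds $Y_k$ from above when $s=1$ and from below when $s=-1$.

Lemma 2(i) gives $qX_k^{q\tau\gamma}=X_k^\gamma+O(\varepsilon X_k)$, while (4), (5) and (7) give $Y_k=\Lambda_{k,i}+O(\varepsilon X_k)$. This proves the claim for $\Lambda$. The only property of the coefficients used was $\pi_j,\gamma_j\in[\pi_*,1]$. Exchanging $(\Lambda,V,\gamma)$ with $(P,U,\pi)$ therefore proves the claim for $P$.

**Step 2: proof of (3).** Apply Lemma 3 with all $c_j$ equal. In the inflated model, the mean $\hat x_{k,\pi}$ of the CDKF estimates has error covariance at most $Z_k^P\le X_k^\pi+C\varepsilon X_k$. In that model $\hat x_k^\pi$ is the conditional mean, so orthogonality gives
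$$\operatorname{Cov}(\hat x_{k,\pi}-\hat x_k^\pi)\le C\varepsilon X_k .$$
The same bound then holds in the true model. By Lemma 4, it also holds for $\hat x_{k,i}-\hat x_k^\pi$. Since $\Sigma_k^\pi\le X_k/\pi_*$, the Cauchy–Schwarz inequality gives (3). ∎

### C. Comparison of the Two Filters

**Theorem 2.** *Let Assumptions 1–3 hold with $\varepsilon\le\varepsilon_0(\mathcal A)$, and let the NKF use (W1) or (W2). For any $k,i$ and $c\ne0$, put $r=c^TP_{k,i}c/c^T\Lambda_{k,i}c$. Then $1-C\varepsilon\le r\le2-\pi_*+C\varepsilon$, and*
$$\gamma_*-C\sqrt\varepsilon\ \le\ \frac{c^T\Sigma_{k,i}c}{c^T\Lambda_{k,i}c}\ \le\ 1-(r-1)^2+C\sqrt\varepsilon . \tag{10}$$
*In particular, $\Sigma_{k,i}\le(1+C\sqrt\varepsilon)\Lambda_{k,i}$. For every $\mathcal A$, each point of the parabola $1-(r-1)^2$ with $1<r<2-\pi_*$ is attained in a limit $\varepsilon\to0$. Hence the range of $r$ and both bounds in (10) are sharp to leading order.*

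*Proof.* Since $X_k^\gamma\ge X_k$, the inequalities follow from Theorem 1 and Lemma 2(ii).

For sharpness, take $n=1$, $A_k=P_0=1$ and $Q_k=0$. Let one sensor with $\pi_j=\pi_*$ have $S_{k,j}=\varepsilon$, and let the others be blind. As $\varepsilon\to0$ with $k\varepsilon\to b\in(0,\infty)$, the variable $t$ in (1) is deterministic and tends to
$$\frac{\pi_*(1-\pi_*)b}{1+\pi_*b}.$$
This limit ranges over $(0,1-\pi_*)$. Then $r\to1+t$, and the ratio in (10) tends to $1-t^2$. ∎

**Remark 2.** The optimal gain is chosen as if the local correction were applied in full. Fusion then scales that correction by $\pi_j$, so the gain is too small for the network. The conservative matrix $P_{k,j}$ enlarges it. By (10), if the CDKF bound is $1.5$ times the NKF variance, the actual CDKF variance is at least $25\%$ below the NKF variance, to leading order.

### D. Optimal Fusion Weights

Optimal weights may be signed and matrix-valued, and Lemma 1 does not apply to them. A different argument is needed. For positive definite $S_{k,j}$, define
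$$S_k^*=\sum_jS_{k,j}-(N-1)^2\Big(\sum_jS_{k,j}^{-1}\Big)^{-1}.$$
We use the Gauss–Markov identity, valid for $T_j>0$ in the positive semidefinite order:
$$\min_{\sum_jD_j=D}\ \sum_jD_jT_jD_j^T=D\Big(\sum_jT_j^{-1}\Big)^{-1}D^T. \tag{11}$$
Taking $T_j=S_{k,j}$, $D_1=0$ and $D_j=I$ for $j>1$ shows that $S_k^*\ge S_{k,1}$.

**Theorem 3.** *Let Assumptions 1–4 hold, and let the NKF use (W3). There are $\varepsilon_0$ and $C$, depending only on $N,n,\kappa$, such that for $\varepsilon\le\varepsilon_0$ and all $k,i$,*
$$\Lambda_{k,i}\ge(1-C\varepsilon)X_k[S^*].$$
*On the complete graph, also $\Lambda_{k,i}\le(1+C\varepsilon)X_k[S^*]$.*

*Proof.* Constants in this proof depend on $N,n,\kappa$. Let $z_k$ be the error of the best combination $\sum_j\Theta_j\phi_{k,j}$, $\sum_j\Theta_j=I$, of all $N$ updates. Put $z_0=-x_0$, $Z_k=\operatorname{Cov}z_k$ and $\bar z_k=A_{k-1}z_{k-1}-\omega_{k-1}$.

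By the normal equations, $z_k$ is uncorrelated with all differences $\tilde e_{k,j}-\tilde e_{k,l}$. Likewise, $e_{k,i}$ is uncorrelated with those having $j,l\in\mathcal N_i$. As in the static analysis of [13], this gives
$$\operatorname{Cov}(\tilde e_{k,j}-e_{k,i})=\tilde\Lambda_{k,j}-\Lambda_{k,i},\qquad j\in\mathcal N_i. \tag{12}$$
By induction, $\tilde\Lambda_{k,i}$ is at most the covariance of the Kalman filter of sensor $i$ alone. Since $\sum_jS_{k,j}\le N\kappa S_{k,i}$, Lemma 2(i) gives
$$X_k\le Z_k\le\Lambda_{k,i}\le\tilde\Lambda_{k,i}\le CX_k. \tag{13}$$

**Step 1: one update of $Z_k$.** Omit $k$ and choose coordinates with $\bar Z=I$. Then $(\varepsilon/C)I\le S_j\le C\varepsilon I$. For any admissible $\Theta_j$,
$$\sum_j\Theta_j\tilde e_j=\Big(I-\sum_j\Theta_jK_jH_j\Big)\bar z+\sum_j\Theta_jK_jv_j+\sum_j\Theta_j(I-K_jH_j)(\bar e_j-\bar z).$$
The three terms are uncorrelated, and the third vanishes on the complete graph. Let $H$ stack the $H_j$, and put $G=[\Theta_1K_1,\dots,\Theta_NK_N]$ and $F_0=(I+H^TH)^{-1}$. The sum of the first two terms has covariance
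$$F_0+(G-F_0H^T)(I+HH^T)(G-F_0H^T)^T. \tag{14}$$
In particular, $Z_k\ge(1-C\varepsilon)\bar Z_k$.

Suppose now that $\bar\Lambda_j\le(1+\eta)\bar Z$ for all $j$, where $\eta\ge\varepsilon$ is small. Then $\|\tilde\Lambda_j-I\|\le C\eta$. With $D_j=\Theta_j-F_0\tilde\Lambda_j^{-1}$ and $T_j=\tilde\Lambda_jS_j\tilde\Lambda_j$, we have
$$(G-F_0H^T)(G-F_0H^T)^T=\sum_jD_jT_jD_j^T .$$
Here $T_j=S_j+O(\eta S_j)$. The only constraint is $\sum_jD_j=I-F_0\sum_j\tilde\Lambda_j^{-1}$, and this matrix is within $C\eta$ of $-(N-1)I$. By (11) and $\|HH^T\|\le C\varepsilon$, the minimum of (14) is $I-S^*+O(\varepsilon\eta I)$. Since $(\varepsilon/C)I\le S^*\le C\varepsilon I$, it follows that
$$Z_k\ge F\big(\bar Z_k,(1+C\eta)S_k^*\big). \tag{15}$$
On the complete graph we also get $Z_k\le F(\bar Z_k,(1-C\eta)S_k^*)$.

**Step 2: every sensor stays close to $Z_k$.** For $k\ge1$ and $j\in\mathcal N_i$, define the nonnegative numbers
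$$g_{k,j}=\log\frac{\det\tilde\Lambda_{k,j}}{\det Z_k},\qquad \delta_{k,i,j}=\log\frac{\det\tilde\Lambda_{k,j}}{\det\Lambda_{k,i}},$$
and let $g_k$ and $\delta_k$ be their maxima.

Prediction cannot increase $\det\Lambda_{k,i}/\det Z_k$. Indeed, with $D=\Lambda_{k,i}-Z_k\ge0$, the predicted ratio is $\det(I+D^{1/2}A_k^T\bar Z_{k+1}^{-1}A_kD^{1/2})$, and $A_k^T\bar Z_{k+1}^{-1}A_k\le Z_k^{-1}$. Together with $Z_{k+1}\ge(1-C\varepsilon)\bar Z_{k+1}$, this gives
$$g_{k+1,i}\le g_{k,j}-\delta_{k,i,j}+C\varepsilon,\qquad j\in\mathcal N_i.$$
Since $\bar\Lambda_{1,j}=\bar Z_1$, we get $g_k\le C\varepsilon$ for $k\le N$. Next apply the inequality to an edge attaining $\delta_k$, and then along paths of length $N-1$, padded with self-loops, to all nodes. We obtain
$$g_{k+N}\le g_k-\delta_k+C\varepsilon. \tag{16}$$

We now bound $\delta_k$ from below. Choose coordinates with $X_k=I$. By (12) and (13), $\operatorname{Cov}(\tilde e_j-e_i)\le C\delta_kI$ for $j\in\mathcal N_i$. Connectivity extends this to all pairs $i,j$. For $j\in\mathcal N_i$ and any $l$, the normal equations give
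$$E[\tilde e_l(\tilde e_j-\tilde e_i)^T]=E[(\tilde e_l-e_i)(\tilde e_j-\tilde e_i)^T],$$
and the right side has norm at most $C\delta_k$.

Let $d$ stack the differences $\tilde e_j-\tilde e_l$, $j\ne l$. Summing along paths gives $\|E[\tilde e_ld^T]\|\le C\delta_k$. The block $j$ of $d$ contains its own independent noise $K_jv_j$, whose covariance is $\tilde\Lambda_jS_j\tilde\Lambda_j\ge(\varepsilon/C)I$. Hence $\operatorname{Cov}d\ge(\varepsilon/C)I$. Since $z_k$ is the residual of the regression of $\tilde e_l$ on $d$,
$$\tilde\Lambda_{k,l}-Z_k\le(C\delta_k^2/\varepsilon)I .$$
Therefore $g_k\le C\delta_k^2/\varepsilon$, and (16) becomes
$$g_{k+N}\le g_k-\sqrt{\varepsilon g_k/C}+C\varepsilon. \tag{17}$$
If $g_k\ge C^3\varepsilon$, then $g_{k+N}\le g_k$. Otherwise $g_{k+N}\le(C^3+C)\varepsilon$. Thus $g_k=O(\varepsilon)$ for all $k$.

**Step 3: conclusion.** We have $\bar\Lambda_{k+1,j}\le e^{g_k}\bar Z_{k+1}$, so Step 1 applies at every moment with $\eta=C\varepsilon$. Monotonicity, Lemma 2(i) and (13) give the lower bound. On the complete graph $\Lambda_{k,i}=Z_k$, and the upper bound follows in the same way. ∎

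**Corollary 1.** *In Theorem 3, let the sensors be identical, with $S_{k,j}=S_k$. Then*
$$\Lambda_{k,i}\ge(1-C\varepsilon)X_k[(2-1/N)S].$$
*If $\mathcal A$ is doubly stochastic, then also $\Sigma_{k,i}\le(1+C\sqrt\varepsilon)\Lambda_{k,i}$, where $C$ and $\varepsilon_0$ now depend on $\mathcal A,n,\kappa$.*

*Proof.* Here $S^*=(2-1/N)S$. When $\pi_j=1/N$, this equals $S^\gamma$, and the second claim follows from (3) and Lemma 2(ii). ∎

For a constant state, the measurements eventually become weak by themselves.

**Corollary 2.** *Under Assumptions 1 and 2, let $A_k=I$, $Q_k=0$ and $S_{k,j}=S_j>0$. Then the NKF with (W3) satisfies*
$$\liminf_{k\to\infty}k\,c^T\Lambda_{k,i}c\ge c^T(S^*)^{-1}c\qquad\text{for all } i,c.$$

*Proof.* Constants may now depend on the system. The bound (13) holds because the $S_j$ are comparable. Apart from (13), the proofs of (15) and (17) use Assumptions 3 and 4 only at moments $k,\dots,k+N$. For large $k$, these hold with $\varepsilon=C/k$ and a fixed $\kappa$, because $\bar X_k^{-1}=P_0^{-1}+(k-1)\sum_jS_j$.

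Fix $b>0$. For large $k$, (17) makes $g$ fall by at least $\sqrt{b/k}/C$ in $N$ steps whenever $g_k\ge b$, and it never rises by more than $C/k$. Hence $g_k\to0$. Now (15) gives $Z_k^{-1}\le Z_{k-1}^{-1}+(1+o(1))S^*$, and the claim follows from $\Lambda_{k,i}\ge Z_k$. ∎

On symmetric networks, such as rings and tori, the full-rank assumption can be removed for identical sensors.

**Proposition 1.** *Let the sensors be identical, of any rank, and let $\mathcal A$ be invariant under a transitive group of node permutations. Under Assumptions 1–3 with $\varepsilon\le\varepsilon_0(\mathcal A)$, the estimates (2), (3) and (10) also hold for (W3).*

*Proof.* See Appendix B.

## V. Example Studies

### A. A Loss of Order $N$ on Every Graph

Every strongly connected graph carries doubly stochastic weights, for instance $I-\operatorname{diag}(\pi)(I-\mathcal A)$. Fix such weights and take
$$n=1,\quad A_k=\sqrt{1+h},\quad Q_k=h^2,\quad S_{k,j}=h,\quad P_0=1,\quad 0<h\le1.$$
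This system satisfies all assumptions of [1]. All $\tilde P_{k,j}$ coincide, so the adaptive weight design of [1] is infeasible and returns the constant weights. The example therefore covers the adaptive CDKF as well.

Induction gives $1/(N+Nh)\le X_k\le1$, so $1/N\le\bar X_k\le3$. Assumptions 3 and 4 thus hold with $\varepsilon=3h$ and $\kappa=3N$. For $m>0$, the sequence $X_k[mh]$ converges to the positive root of
$$X+h=mX\big((1+h)X+h^2\big),$$
and this root tends to $1/m$ as $h\to0$. Hence $r_0\to2-1/N$, where the two bounds of Lemma 2(ii) meet. Letting $k\to\infty$ (as an upper or lower limit) and then $h\to0$, Theorems 1 and 3 give the following values.

| Quantity | Limit |
|---|---|
| Centralized error | $1/N$ |
| CDKF, actual error | $1/N$ |
| NKF with (W1) or (W2) | $N/(2N-1)$ |
| NKF with (W3) | at least $N/(2N-1)$ |
| CDKF, reported bound | $1$ |

Even with optimal weights, the NKF is worse than the CDKF by a factor of at least $N^2/(2N-1)>N/2$.

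### B. Limits of the Comparison

*Weakness of the measurements cannot simply be omitted.* Take $N=2$, $a_{1,2}=a_{2,1}=\delta$, a constant scalar state, and $P_0\to\infty$. At moment 1 only sensor 1 measures, with precision $1/\delta$. At moment 2 only sensor 2 measures, with precision $1$.

Sensor 2 of the CDKF gives these two readings of the state the weights $2/3$ and $1/3$, so $\Sigma_{2,2}\to(1+4\delta)/9$. The NKF with (W2) forms a convex combination of estimates whose limiting variances are at most $\delta$. It is the better filter for $\delta<1/5$.

*Theorem 2 does not extend to (W3) for arbitrary sensors.* On the complete graph all sensors share a prediction $\bar x_k$, and a blind sensor transmits it unchanged. By induction, the centralized estimate
$$\bar x_k+X_k\sum_j\tilde\Lambda_{k,j}^{-1}(\phi_{k,j}-\bar x_k)$$
is then an admissible fusion, so the NKF attains $X_k$ exactly. In the sharpness example of Theorem 2, this is strictly below the limiting CDKF error.

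This is an extreme case of the diversity effect of [9]. In the example of Section V-A on a complete graph with $N\ge3$, switching off one sensor's measurements lowers the limiting error of the NKF with (W3) from $N/(2N-1)$ to $1/(N-1)$.

## VI. Conclusion

Under weak measurements and matching fusion weights, the NKF behaves like a centralized filter that keeps the fraction $\pi_j(2-\pi_j)$ of the information of sensor $j$. The CDKF reports only the fraction $\pi_j$, but to leading order its actual error is never larger, and it can be smaller by a factor of order $N$. For identical full-rank sensors and doubly stochastic CI weights, optimal fusion does not remove this loss on any strongly connected graph.

The thresholds on $\varepsilon$ depend on the network, so the results do not describe $N\to\infty$ at fixed $\varepsilon$. Two cases remain open: adaptive CI weights with unequal sensors, and optimal fusion of rank-deficient sensors on general graphs.

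## Appendix A. Proof of Lemma 4

The index $k$ is omitted where possible. We repeatedly use $|A_{k-1}^Tc|_{M_{k-1}}^2\le|c|_{M_k}^2/\rho$. All spreads below vanish at $k=0$.

**Step 1: proof of (5).** By (4) and Assumption 3, $U_k+V_k\le C\varepsilon\bar X_k$. If $M_{k-1}\le mX_{k-1}$, then
$$M_k\le(1+N\varepsilon)(\rho m+C\varepsilon)X_k.$$
Since $\rho<1$, induction gives $M_k\le C\varepsilon X_k$ for small $\varepsilon$. Then $H_jMH_j^T\le C\varepsilon^2I$.

**Step 2: proof of (6).** Let $\Delta_i=\sum_ja_{i,j}\tilde P_j-P_i$. For every symmetric $Y$,
$$\sum_ja_{i,j}(\tilde P_j-Y)\tilde P_j^{-1}(\tilde P_j-Y)=\Delta_i+(Y-P_i)P_i^{-1}(Y-P_i). \tag{18}$$
Taking $Y=P_i$ shows that $\Delta_i\ge0$.

Suppose that the spread of $(c^TP_{k-1,j}c)_j$ is at most $\alpha|c|_{M_{k-1}}^2$ for all $c$. Then the spread of $(c^T\tilde P_jc)_j$ is at most $\alpha'|c|_M^2$, where $\alpha'=\alpha/\rho+1$. Apply (18) with $Y=\sum_j\pi_j\tilde P_j$, and use $M\le C\varepsilon\tilde P_j$. This gives $\Delta_i\le C\varepsilon\alpha'^2M$.

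By Lemma 1, the spread of $(c^TP_jc)_j$ is at most $(\sigma\alpha'+C\varepsilon\alpha'^2)|c|_M^2$. Since $\sigma<\rho$, we can choose $\alpha$ with $\sigma\alpha'\le\alpha-1$, and the induction closes for small $\varepsilon$. As $Z^P=\bar Z^P-\sum_j\pi_j(U_j+\Delta_j)$, (6) follows.

We have also shown that $P_i-\tilde P_j=O(M)$. Put $\Gamma_{i,j}=W_{i,j}-a_{i,j}I$. This is zero for (W1), and it equals $a_{i,j}(P_i-\tilde P_j)\tilde P_j^{-1}$ for the CI weights. In both cases,
$$\sum_j\Gamma_{i,j}=0,\qquad |\Gamma_{i,j}^Tc|_M\le C\varepsilon|c|_M. \tag{19}$$

**Step 3: disagreement of the errors.** For either filter, let $\bar z,\tilde z,z$ be the $\pi$-means of $\bar e_j,\tilde e_j,e_j$, and let $\bar d_j,\tilde d_j,d_j$ be the deviations from these means. Then
$$\tilde e_j=\bar e_j+u_j,\quad u_j=K_j(v_j-H_j\bar e_j),\qquad e_i=\sum_ja_{i,j}\tilde e_j+\zeta_i,\quad \zeta_i=\sum_j\Gamma_{i,j}\tilde d_j .$$
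For the NKF, $\operatorname{Cov}u_j=V_j$. For the CDKF, Lemma 3 with a single nonzero $c_j$ gives $\operatorname{Cov}\bar e_j\le\bar P_j/\pi_*$, so $\operatorname{Cov}u_j\le U_j/\pi_*$. In both cases $\|c^Tu_j\|\le C|c|_M$.

Suppose that $(c^Te_{k-1,j})_j$ has spread at most $\alpha|c|_{M_{k-1}}$ in $L^2$, for all $c$. After the update, the spread is at most $(\alpha/\rho+C)|c|_M$. By Lemma 1 and (19), fusion multiplies this bound by at most $\sigma+C\varepsilon$. The induction closes for a large $\alpha$ and small $\varepsilon$. Hence
$$\|c^T\bar d_j\|,\ \|c^T\tilde d_j\|,\ \|c^Td_j\|\le C|c|_M,\qquad \|c^T\zeta_j\|\le C\varepsilon|c|_M. \tag{20}$$
This proves the last claim of the lemma.

**Step 4: correlation with the mean.** From now on the filter is the NKF. We claim that, for all vectors $b,c$,
$$|b^TE[d_jz^T]c|\le C|b|_M|c|_M, \tag{21}$$
and likewise for the pairs $(\bar d_j,\bar z)$ and $(\tilde d_j,\tilde z)$. These tuples have $\pi$-mean zero, so it suffices to bound their spreads. Suppose that the spread at moment $k-1$ is at most $\beta|b|_{M_{k-1}}|c|_{M_{k-1}}$. Prediction replaces $\beta$ by at most $\beta/\rho$.

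The optimal gain makes $u_l$ uncorrelated with $\tilde e_l$, so $E[u_l\tilde z^T]=-E[u_l\tilde d_l^T]$. By (20) and the identity
$$E[\tilde d_j\tilde z^T]=E[\bar d_j\bar z^T]+E[\bar d_ju_\pi^T]+E[(u_j-u_\pi)\tilde z^T],$$
the update increases the coefficient by at most $C$. At the fusion,
$$E[d_iz^T]=\sum_ja_{i,j}E[\tilde d_j\tilde z^T]+E[(\zeta_i-\zeta_\pi)\tilde z^T]+E[d_i\zeta_\pi^T].$$
By Lemma 1, (19) and (20), the new coefficient is at most $(\sigma+C\varepsilon)(\beta/\rho+C)+C\varepsilon$. The induction closes for a large $\beta$ and small $\varepsilon$.

**Step 5: proof of (7).** Since $e_j=z+d_j$, (20) and (21) give $\Lambda_j=Z^\Lambda+O(M)$. Since $z=\tilde z+\zeta_\pi$, (19)–(21) give $Z^\Lambda=\operatorname{Cov}\tilde z+O(\varepsilon M)$.

It remains to expand $\tilde z=\bar z+\sum_j\pi_ju_j$. Put $b_j=H_j^TK_j^Tc$, so that $c^Tu_j=c^TK_jv_j-b_j^T\bar e_j$. From $K_jK_j^T\le V_j$, (4) and (5), we get
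$$|b_j|_M\le C\varepsilon|c|_M,\qquad \|b_j^T\bar e_j\|\le C\sqrt\varepsilon\,|c|_M .$$
The second bound gives $E[c^Tu_j\,c^Tu_l]=O(\varepsilon|c|_M^2)$ for $j\ne l$. Next, $E[u_j\bar e_j^T]=-V_j$ and $\bar z=\bar e_j-\bar d_j$. The first bound, with (20) and (21), therefore gives
$$E[c^Tu_j\,c^T\bar z]=-|c|_{V_j}^2+E\big[b_j^T(\bar z+\bar d_j)\,c^T\bar d_j\big]=-|c|_{V_j}^2+O(\varepsilon|c|_M^2).$$
Thus $\operatorname{Cov}\tilde z=\bar Z^\Lambda-\sum_j(2\pi_j-\pi_j^2)V_j+O(\varepsilon M)$, which proves (7). ∎

## Appendix B. Proof of Proposition 1

In the proofs of (2), (3) and (10), the fusion weights of the NKF enter only in Steps 3–5 of Appendix A. We verify the conclusions of those steps for (W3). Transitivity gives $\pi_j=1/N$.

Suppose inductively that the joint law of the errors is invariant under the group. Prediction and update preserve this. The optimal fused estimates are almost surely unique, and averaging optimal weights over the group gives invariant optimal weights. So fusion also preserves the invariance.

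The column sums $\sum_iW_{i,j}$ of invariant weights do not depend on $j$, so they equal $I$. Hence $z=\tilde z$. Similarly, $E[d_jz^T]$ does not depend on $j$ and sums to zero over $j$, so it vanishes. The same holds before the update and before the fusion, which gives (21).

Since the optimal weights are at least as good as (W1) in every direction,
$$\langle c^Te\rangle^2=\|c^Te_i\|^2-\|c^Tz\|^2\le\Big\|\sum_ja_{i,j}c^T\tilde e_j\Big\|^2-\|c^T\tilde z\|^2=\langle\mathcal A(c^T\tilde e)\rangle^2\le\sigma^2\langle c^T\tilde e\rangle^2 .$$
The induction of Step 3 then gives the bounds on $\bar d_j,\tilde d_j,d_j$ in (20). Step 5 applies with $Z^\Lambda=\operatorname{Cov}\tilde z$ exactly. Thus Lemma 4 holds, and the proofs of (2), (3) and (10) are unchanged. ∎
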